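# One Newton Step Can Make the Adaptive Barrier Method Exponentially Slow

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lange's adaptive barrier method has an exact form, which minimizes a surrogate function at each iteration, and an approximate form, which takes one Newton step and shortens it if necessary. This paper compares their complexity for a fixed barrier constant $\mu$ and boundary constant $\epsilon$, from starting points whose components have polynomially bounded logarithms. On the $m$-dimensional Klee–Minty cube the exact form needs polynomially many iterations. Up to a polynomial factor, the approximate form needs $K^m$ iterations in the worst case, where $K=-\ln(1-h)/\ln(1+h)>1$ and $h=\min\{1/\mu,1-\epsilon\}$. For linear programs in the unit simplex, suppose the Newton steps are full and change no component by more than a factor $e^\tau\le1/\epsilon$. Then every fixed accuracy above $\mu(\cosh\tau-1)$ is reached in polynomially many iterations, while every fixed accuracy below it can require exponentially many. With no bound on the steps, no fixed number of Newton steps per iteration prevents exponential delay.

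## 1. Introduction

Optimization transfer algorithms replace an objective function by a surrogate that is rebuilt at every iteration. When the surrogate cannot be minimized in closed form, it is customary to take one Newton step and move on. Local theory supports this shortcut. For the EM algorithm, it leaves the rate of convergence to a regular interior optimum unchanged [11]. This paper asks whether the shortcut is also harmless globally.

The adaptive barrier method of Lange [10] is a natural place to ask. Consider minimizing $f(x)=d^tx$ subject to $Ax=b$ and $x\ge\mathbf 0$. Assume that $A$ has full row rank and that its row space contains a vector $c>\mathbf 0$. Given a feasible $x^n>\mathbf 0$, the *exact algorithm* takes $x^{n+1}$ to be the minimum point of

$$R(x\mid x^n)=f(x)-\mu\sum_i c_ix_i^n\ln x_i \tag{1}$$

subject to $Ax=b$. The *approximate algorithm* computes the Newton increment $\delta^n$ for this problem at $x^n$. It then puts $x^{n+1}=x^n+\alpha_n\delta^n$, with $\alpha_n\le1$ as large as the boundary test $x^{n+1}\ge\epsilon x^n$ permits. The constants $\mu>0$ and $\epsilon\in(0,1)$ are fixed, and a step with $\alpha_n=1$ is called *full*.

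Lange proved convergence of the exact algorithm under mild assumptions and left complexity open. He tested the approximate algorithm, with an extra rule for tiny increments, on an 8-dimensional Klee–Minty cube [9]. It finished in 18 iterations.

That same test problem separates the two algorithms. Put

$$h=\min\{1/\mu,\,1-\epsilon\},\qquad K=\frac{-\ln(1-h)}{\ln(1+h)}=1-\frac{\ln(1-h^2)}{\ln(1+h)}>1. \tag{2}$$

Suppose that all starting components on the $m$-dimensional cube are at least $e^{-\ell}$, where $\ell\ge m$. We prove that the exact algorithm attains accuracy $e^{-\ell}$ in $O(m^2\ell)$ iterations and the approximate algorithm in $O(m\ell K^m)$. We also give a starting point near a vertex, with $\ell=O(m^3)$, from which the approximate algorithm needs at least $K^m$ iterations to attain accuracy $1/2$. Thus $K$ is the exact rate of exponential growth for every $\mu$ and $\epsilon$.

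Section 2 derives the update formulas, and Section 3 proves these assertions. Section 4 turns to general linear programs in the unit simplex. There we find the precise accuracy that short, full Newton steps can guarantee in polynomially many iterations. We also show that, without the restriction to short steps, any fixed number of Newton steps per iteration can stall for an exponential time. All of the lower bounds use specially chosen starting points close to the boundary.

Finally, several strands of earlier work deserve mention. The exact algorithm is an entropy-like proximal method, and a global $O(1/n)$ error bound is known for it [5, 7, 8]. On the Klee–Minty cube that bound has an exponentially large constant, so a different argument is needed. For linear $f$, the Newton increment is one of the affine scaling directions of Tseng, Bomze, and Schachinger [14]. When $c$ is replaced by a positive cost vector, it is the direction of the Physarum dynamics at a feasible point. Straszak and Vishnoi [13] and Becker et al. [2] bound the complexity of the discrete Physarum dynamics for steps that are small in terms of the problem data. The lower bound in [2] is proportional to the reciprocal of the step size and reflects the slowness of the underlying flow. The delay found here is instead caused by the approximation.

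Megiddo and Shub [12] showed that affine scaling trajectories can pass near every vertex of the Klee–Minty cube, whereas our slow run follows a path of only $m-1$ edges. The constructions of [1, 4] for central path methods have exponentially long descriptions. The elementary source of the delay, the inequality $(1+h)(1-h)<1$, is familiar in evolutionary game theory. Dekel and Scotchmer [3] used this concavity effect to show that dominated strategies can survive under discrete replicator dynamics; see also [6]. Their payoffs oscillate because the game is cyclic. Here the oscillation must come from a descent method with a fixed linear objective.

## 2. The algorithms and the Klee–Minty example

**2.1. Update formulas.** Call any vector $\sigma=d+A^t\lambda$ a *reduced cost*. For feasible $x$ and $y$ we have $f(y)-f(x)=\sigma^t(y-x)$. Given $x>\mathbf 0$, let $\sigma(x)$ be the reduced cost minimizing $\sum_i x_i\sigma_i^2/c_i$, and let $E(x)$ be the minimum value. By the normal equations, $\sigma(x)$ is the only reduced cost for which the vector with entries $x_i\sigma_i/c_i$ lies in the null space of $A$.

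Because $c$ lies in the row space of $A$, the Lagrange conditions for (1) read

$$x_i^{n+1}=\frac{x_i^n}{1+\sigma_i/(\mu c_i)},\qquad \sigma=\sigma(x^{n+1}). \tag{3}$$

The Hessian of (1) at $x^n$ is diagonal with entries $\mu c_i/x_i^n$. Hence the approximate algorithm is

$$x_i^{n+1}=x_i^n(1-h_n\sigma_i/c_i),\qquad \sigma=\sigma(x^n),\quad h_n=\alpha_n/\mu. \tag{4}$$

The step (3) decreases $f$ by $E(x^{n+1})/\mu$, and the step (4) decreases it by $h_nE(x^n)$. We write $\Delta(x)=f(x)-\min f$ for the error.

**2.2. The Klee–Minty problem.** Fix $\theta>2$ and let $m\ge2$. In the form used in [10], the problem is to minimize $-\sum_{i=1}^m w_i$ over $x=(w,u)\ge\mathbf 0$ subject to

$$2\sum_{j<i}w_j+w_i+u_i=\theta^{i-1},\qquad i=1,\dots,m. \tag{5}$$

As in [10], the vector $c$ is the sum of the rows. Thus $w_i$ has weight $c_i=2(m-i)+1$, and each slack $u_i$ has weight 1. Put $v_i=w_i/c_i$ and $\gamma=1-2/\theta$. The constraints imply $\sum_{j\le i}w_j\le\theta^{i-1}$, and therefore

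$$\gamma\theta^{i-1}\le w_i+u_i\le\theta^{i-1},\qquad u_i+v_i\ge\frac{\gamma\theta^{i-1}}{2m}. \tag{6}$$

The optimal value is $-\theta^{m-1}$, and the last constraint gives

$$\Delta(x)=u_m+\sum_{i<m}w_i. \tag{7}$$

Replace the multipliers $\lambda_i$ by the quantities $p_i=-1+2\sum_{j>i}\lambda_j$. Then $p_m=-1$, while $p_0,\dots,p_{m-1}$ are free. The reduced costs of $w_i$ and $u_i$ are, respectively,

$$s_i=\tfrac12(p_{i-1}+p_i),\qquad r_i=\tfrac12(p_{i-1}-p_i). \tag{8}$$

**2.3. An informal picture.** Near the vertex $u=\mathbf 0$, the slacks $u_{m-1},u_{m-2},u_{m-3},\dots$ have reduced costs close to $-1,+1,-1,\dots$. While $u_{m-1}$ climbs by a factor $1+h$ per iteration, $u_{m-2}$ sinks by a factor $1-h$. Once $u_{m-1}$ becomes appreciable, the iterate crosses to the next vertex and the remaining signs reverse. Now $u_{m-2}$ must climb back, and this takes $K$ times as long as its descent. Meanwhile $u_{m-3}$ sinks. Each vertex therefore detains the algorithm about $K$ times as long as the one before.

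## 3. Complexity on the Klee–Minty cube

Constants implied by $O(\cdot)$ in this section depend only on $\theta$, $\mu$, and $\epsilon$. The symbols $p_i$, $s_i$, and $r_i$ now refer to the particular reduced cost $\sigma(x)$.

**Lemma 1.** *At every feasible $x>\mathbf 0$, we have $p_{i-1}=\rho_ip_i$, where*

$$\rho_i=\frac{u_i-v_i}{u_i+v_i+G_{i-1}},\qquad 0\le G_i\le4\sum_{l\le i}\min\{u_l,w_l\}. \tag{9}$$

*Furthermore, $E(x)=G_m/4$, and for $0\le i\le m$,*

$$0\le1-|p_i|\le\frac{32m}{\gamma\theta^i}E(x). \tag{10}$$

*Proof.* We must minimize $\sum_l[v_l(p_l+p_{l-1})^2+u_l(p_l-p_{l-1})^2]$, whose minimum is $4E(x)$. By homogeneity, the minimum of the first $i$ terms over $p_0,\dots,p_{i-1}$ is $G_ip_i^2$, where $G_0=0$ and

$$G_i=\min_\rho\big[v_i(1+\rho)^2+u_i(1-\rho)^2+G_{i-1}\rho^2\big].$$

The minimum occurs at $\rho_i\in(-1,1)$, and the trial values $\rho=\pm1$ give the bound in (9). Also

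$$G_i=u_i+v_i-(u_i-v_i)\rho_i\ge(u_i+v_i)(1-|\rho_i|)\ge\tfrac12(u_i+v_i)(1-\rho_i^2).$$

Since $G_lp_l^2\le G_m=4E(x)$, inequality (6) yields

$$0\le p_l^2-p_{l-1}^2\le\frac{16mE(x)}{\gamma\theta^{l-1}}.$$

Summing over $l>i$ proves (10). ∎

In particular, $|p_0|\le\dots\le|p_m|=1$, and both $s_i$ and $-r_i$ lie between $0$ and $p_i$. All reduced costs are therefore at most 1 in absolute value, so $h_n\ge h$.

Let $p_i^n$ and $E^n$ denote the quantities governing the step from $x^n$ to $x^{n+1}$. They are evaluated at $x^{n+1}$ for the exact algorithm and at $x^n$ for the approximate algorithm. In either case, the step decreases $f$ by at least $hE^n$.

Choose a threshold $0<\kappa<\gamma/(4m)$. By (6) and (9), $u_i\le\kappa$ implies $\rho_i<0$, and $w_i\le\kappa$ implies $\rho_i>0$. For $0\le i<m$, let $T_i$ be the first $n$ at which

$$u_m^n\le\kappa,\qquad w_l^n\le\kappa\quad(i<l<m). \tag{11}$$

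Define also $Z_i=\ln u_i-c_i\ln w_i$.

**Lemma 2.** *Let $n\ge T_i$. For either algorithm, (11) holds and $p_i^n>0$. If $i\ge1$, then*

$$T_{i-1}\le n+\frac{\max\{0,-Z_i^n\}}{\ln(1+h)}+O\big(m\ln(1/\kappa)\big). \tag{12}$$

*Proof.* Suppose (11) holds at $n$. Since $p_m=-1$, the slack $u_m$ does not increase. Thus $\rho_m<0$ at both $x^n$ and $x^{n+1}$, and $p^n_{m-1}>0$. If $i<l<m$ and $p_l^n>0$, then $w_l$ does not increase. Thus $\rho_l>0$ at both points, and $p_{l-1}^n>0$. Induction on $l$ and then on $n$ proves the first assertion.

Now let $i\ge1$ and $n\ge T_i$, so that $s_i\ge0\ge r_i$ and $s_i-r_i=p_i^n$. Apply to (3) or (4) the inequalities $-\ln(1-t)\ge t$ and, for $0\le t\le1$, $\ln(1+ht)\ge t\ln(1+h)$. In both cases the result is

$$Z_i^{n+1}-Z_i^n\ge p_i^n\ln(1+h). \tag{13}$$

By (7), the error at time $T_i$ is at most $m\kappa+\theta^{i-1}\le\theta^i$. Hence $\sum_{n\ge T_i}E^n\le\theta^i/h$, and (10) gives $\sum_{n\ge T_i}(1-p_i^n)=O(m)$. It follows that

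$$Z_i^{n+j}\ge Z_i^n+j\ln(1+h)-O(m).$$

On the other hand, $Z_i\le m\ln\theta+2m\ln(1/\kappa)$ as long as $w_i>\kappa$. This proves (12). ∎

For the approximate algorithm and $n\ge T_{m-1}$, we have $0<p_{m-1}^n\le r_m\le1$. The boundary test for $u_m$ and the bound $h_n\le1/\mu$ therefore give

$$h_n|p_l^n|\le h,\qquad l<m,\quad n\ge T_{m-1}. \tag{14}$$

The next lemma is where the two algorithms differ.

**Lemma 3.** *Let $Y_i=Z_i+c_{i+1}\ln w_{i+1}+\ln u_{i+1}$, where $1\le i\le m-2$, and let $n\ge T_{m-1}$. Then $Y_i^{n+1}-Y_i^n$ is at least $0$ for the exact algorithm and at least $\ln(1-h^2)$ for the approximate algorithm.*

*Proof.* For $a\ge1$ and $t>-\mu a$, put

$$\varphi_a(t)=\frac t\mu-a\ln\Big(1+\frac t{\mu a}\Big)=\int_0^t\frac{y\,dy}{\mu(\mu a+y)}.$$

This function is nonnegative, increases as $t$ moves away from 0, and decreases in $a$. Equation (8) gives $s_{i+1}+r_{i+1}=p_i=s_i-r_i$. The linear terms consequently cancel for the exact algorithm, leaving

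$$Y_i^{n+1}-Y_i^n=\varphi_{c_{i+1}}(s_{i+1})+\varphi_1(r_{i+1})+\varphi_1(r_i)-\varphi_{c_i}(s_i).$$

Because $s_{i+1}r_{i+1}\le0$, the number $p_i$ lies between 0 and one of $s_{i+1}$ and $r_{i+1}$. So does $s_i$. Since $c_i\ge c_{i+1}\ge1$, one of the first two terms dominates the last.

For the approximate algorithm, put $q_l=h_np_l^n$. The inequalities $\ln(1-t)\le a\ln(1-t/a)\le-t$ show that $Y_i^{n+1}-Y_i^n$ is at least

$$\ln\Big(1-\frac{q_i+q_{i+1}}2\Big)+\ln\Big(1-\frac{q_i-q_{i+1}}2\Big)+\ln\Big(1-\frac{q_{i-1}-q_i}2\Big)+\frac{q_{i-1}+q_i}2.$$

This expression is concave in $(q_{i-1},q_i,q_{i+1})$, which lies in $[-h,h]^3$ by (14). It suffices to examine the corners. There the first two terms sum to $\ln(1-q_i)$, and the last two sum to either $q_i$ or $\ln(1+q_i)$. The total is at least $\ln(1-h^2)$. ∎

**Theorem 4.** *Let $\ell\ge m$, and let $x^0$ be a feasible point of (5) whose components are all at least $e^{-\ell}$. Then $\Delta(x^n)\le e^{-\ell}$ after $O(m^2\ell)$ iterations of the exact algorithm, and after $O(m\ell K^m)$ iterations of the approximate algorithm.*

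*Proof.* Take $\kappa=\gamma e^{-\ell}/(4m)$. By (7), it is enough to bound $T_0$.

Since $p_m=-1$ and $c_m=1$, the argument for (13) shows that $\ln(w_m/u_m)$ gains at least $\ln(1+h)$ per iteration. Hence $T_{m-1}=O(\ell)$. No step multiplies a component by less than $\min\{\epsilon,\mu/(1+\mu)\}$. At time $T_{m-1}$, all components therefore lie between $e^{-O(\ell)}$ and $\theta^m$, and every $Z_i$ and $Y_i$ is at least $-O(m\ell)$. Lemma 2 gives $T_{m-2}=O(m\ell)$.

Now let $1\le i\le m-2$. By (6), $Z_i\ge Y_i-O(m^2)$. Lemma 3 then shows that, at time $T_i$, the value of $-Z_i$ is at most $O(m\ell)$ for the exact algorithm. For the approximate algorithm it is at most $O(m\ell)-T_i\ln(1-h^2)$. By (12) and (2), we obtain, respectively,

$$T_{i-1}\le T_i+O(m\ell),\qquad T_{i-1}\le KT_i+O(m\ell).$$

Solving these recurrences completes the proof. ∎

**Theorem 5.** *There are integers $B$ and $m_0$, depending only on $\theta$, $\mu$, and $\epsilon$, with the following property. Let $m\ge m_0$ and $\eta=2^{-Bm^2}$. Start the approximate algorithm at the solution of (5) with*

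$$u_l^0=\eta^{2m-l},\qquad l=1,\dots,m.$$

*Then $x^0>\mathbf 0$, and $\Delta(x^n)>1/2$ for all $n<K^m$. Moreover, $\Delta(x^n)\ge\gamma\theta^{i-1}/2$ whenever $1\le i<m$ and $n<K^{m-i+1}$.*

*Proof.* Take $\kappa=K^{-2m}$ and $\xi=m^2\kappa$. Then $K^m\xi\to0$, and $\kappa<\gamma/(4m)$ for large $m$. If $u_i^n>\kappa$, then $Z_i^n\ge-O(m^2)$. Lemma 2 thus supplies an integer $L=O(m^2)$, independent of the starting point, such that

$$T_{i-1}\le n+L\quad\text{whenever } n\ge T_i\text{ and }u_i^n>\kappa. \tag{15}$$

Choose $B$ so that

$$\eta\le\tfrac12\kappa(1-h)^L. \tag{16}$$

Solving (5) successively gives $w_i^0\ge\gamma\theta^{i-1}-u_i^0>0$. Also $T_{m-1}=0$. By (14), every step multiplies each $u_l$ with $l<m$ by a factor in $[1-h,1+h]$.

We first examine one step from a point with $u_1,\dots,u_i\le\kappa$, where $2\le i<m$. For $l\le i$, relations (6) and (9) give $\rho_l=-1+O(\xi)$. Hence $p_{l-1}=-p_l+O(\xi)$, and $\ln u_l$ changes by $\ln(1+h_np_l)+O(\xi)$. It follows that

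$$\ln\frac{u_{l-2}^{n+1}}{u_l^{n+1}}=\ln\frac{u_{l-2}^n}{u_l^n}+O(\xi),\qquad 3\le l\le i, \tag{17}$$

$$\ln(u_i^{n+1}u_{i-1}^{n+1})=\ln(u_i^nu_{i-1}^n)+\ln\big(1-(h_np_i^n)^2\big)+O(\xi). \tag{18}$$

Call iteration $n$ *quiet* if $\min\{u_l^n,w_l^n\}\le\kappa$ for every $l$. Lemma 1 then gives $E^n\le m\kappa$ and $|p_i^n|=1-O(\xi)$. Since $h_n\ge h$, the middle term on the right of (18) is at most $\ln(1-h^2)+O(\xi)$ at a quiet iteration. It is never positive.

Let $t_l$ be the first $n$ with $u_l^n>\kappa$. Our goal is to prove $t_l\ge K^{m-l+1}$ for all $l<m$. We argue by downward induction on $i$, maintaining three statements:

(a) $T_i<\min_{l\le i}t_l$;

(b) at most $(m-1-i)L$ iterations before $T_i$ fail to be quiet;

(c) $t_i\ge K^{m-i+1}$.

These hold for $i=m-1$ and large $m$, because $t_{m-1}\ge\ln(\kappa/\eta^{m+1})/\ln(1+h)\ge K^2$.

Suppose they hold for some $i\ge2$, and put $t=\min_{l\le i}t_l$. If $t\ge K^m$, our goal holds for all remaining $l$ and we can stop. Otherwise, the error terms in (17), or in (18), sum over $n<t$ to less than $\ln2$. Since $u_l^t\le(1+h)\kappa\le1$ for $l\le i$, equation (17) gives

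$$u_l^t\le2\eta^2\le\eta,\qquad l\le i-2. \tag{19}$$

The iterations $T_i\le n<t$ are quiet. During them $p_i^n>0$ and $\rho_i<0$, so $p_{i-1}^n<0$ and $u_{i-1}$ does not increase. The slack that exceeds $\kappa$ at time $t$ must therefore be $u_i$, and $t=t_i$. Summing (18) and using (b) yields

$$\kappa u_{i-1}^t\le2\eta^{2m}(1-h^2)^{t-mL}.$$

Because (16) implies $2/\kappa\le\eta^{-1}$ and $(1-h^2)^{-mL}\le\eta^{-m}$, we conclude that

$$u_{i-1}^t\le\eta(1-h^2)^t. \tag{20}$$

By (16), (19), and (20), none of $u_1,\dots,u_{i-1}$ can exceed $\kappa$ by time $t+L$. By (15), $T_{i-1}\le t+L$. This proves (a) and (b) for $i-1$. Finally, (20) forces $(1+h)^{t_{i-1}-t}(1-h^2)^t\ge1$. In view of (2), this says $t_{i-1}\ge Kt_i$, which proves (c).

For $n<t_i$, relations (6) and (7) give $\Delta(x^n)\ge w_i^n\ge\gamma\theta^{i-1}-\kappa$. When $i=1$, we also have $w_1^n\ge1-\kappa>1/2$. ∎

**3.1. Example.** From the starting point of Theorem 5, the exact algorithm needs only $O(m^5)$ iterations. For the constants $\mu=.1$ and $\epsilon=.01$ of [10], we have $K=\ln100/\ln1.99\approx6.69$. In general $K>2$ when $h>(\sqrt5-1)/2$. The approximate algorithm then takes more iterations than the cube has vertices.

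## 4. General linear programs

In Theorem 5 the relative error does decrease, although slowly. On other problems the approximate algorithm can stall at a fixed error. Assume in this section that $c=\mathbf 1$ and that $\sum_ix_i=1$ is one of the constraints. Let $x^*$ be an optimal point, and put

$$D=\sum_ix_i^*\ln(x_i^*/x_i^0)\le\max_i\ln(1/x_i^0).$$

The next theorem uses the standard entropy argument [7, 8, 13]. Its first assertion is known and is included for comparison.

**Theorem 6.** *For $n\ge1$, the exact algorithm satisfies $\Delta(x^n)\le\mu\min\{1,D/n\}$. If the first $n$ steps of the approximate algorithm are full and satisfy*

$$e^{-\tau}\le x_i^{j+1}/x_i^j\le e^\tau\quad\text{for all } i, \tag{21}$$

*then that algorithm satisfies*

$$\Delta(x^n)\le\mu(\cosh\tau-1)+\frac{\sinh\tau}{\tau}\,\frac{\mu D}{n}. \tag{22}$$

*Proof.* Since $\sum_ix_i\sigma_i(x)=0$, we have $\Delta(x)=-\sigma(x)^tx^*$. Write $y_i=\ln(x_i^{j+1}/x_i^j)$. Equations (3) and (4) give, respectively,

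$$\Delta(x^{j+1})=\mu\sum_ix_i^*(1-e^{-y_i}),\qquad \Delta(x^j)=\mu\sum_ix_i^*(e^{y_i}-1).$$

In the first formula use $1-e^{-y}\le\min\{1,y\}$. In the second use the chord bound $e^y\le\cosh\tau+y\tau^{-1}\sinh\tau$ on $[-\tau,\tau]$. Now sum over $j<n$, recalling that $\Delta(x^j)$ decreases and that $\sum_ix_i^*\ln(x_i^n/x_i^0)\le D$. ∎

We will show that the constant term in (22) is sharp. The same construction handles the *$k$-step algorithm*, which takes $k$ Newton steps on $R(\cdot\mid x^n)$, each subject to the boundary test, before rebuilding the surrogate.

By rescaling $f$, we may take $\mu=1$. Write the components of the current inner iterate as $x_i^n\omega_i$, with $\omega=\mathbf 1$ initially. The Hessian of (1) there has entries $1/(x_i^n\omega_i^2)$. A full Newton step therefore replaces $\omega$ by $\omega'$, where

$$\omega_i'-1=-(\omega_i-1)^2-\omega_i^2\sigma_i \tag{23}$$

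and $\sigma$ is the reduced cost that preserves the equality constraints. If $\sigma_i$ had the same value $\pi$ in all $k$ steps, the final value of $\omega_i$ would be

$$\psi_k(\pi)=(1-\pi)\prod_{l=1}^{k-1}\big(1+\pi^{2^l}\big).$$

**Lemma 7.** *Let $\mu=1$, and fix $k\ge1$. Suppose that the numbers $\pi_1,\dots,\pi_P<1-\epsilon$ have mean $-g<0$ and satisfy $\prod_i\psi_k(\pi_i)<1$. Let $I$ be the interval that they span. Then there is a $\beta>1$ with the following property. For every large $m$, there are a linear program in the unit simplex with $2m+P+1$ variables and a starting point with components at least $e^{-m^4}$ such that, uniformly for $n\le\beta^m$,*

(i) *all Newton steps of the $k$-step algorithm are full;*

(ii) *every ratio $x_i^{n+1}/x_i^n$ lies within $o(1)$ of $\psi_k(I)$;*

(iii) *$\Delta(x^n)\ge g-o(1)$.*

*Proof.* Since $\psi_k\ge1$ on $(-\infty,0]$, the hypotheses imply $0\in I$. Extend $\pi_i$ periodically. Let $-\chi<0$ be the mean of the numbers $\ln\psi_k(\pi_i)$, and put $C=\sum_{i=1}^P|\ln\psi_k(\pi_i)+\chi|$. Choose $\beta>1$ with $2C(\beta-1)<\chi$, and put $a_j=m^{-2}\beta^{-j}$. Implied constants may now depend on $k$, $\beta$, and the $\pi_i$.

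The variables are $w_j$ and $u_j$ for $1\le j\le m$, together with $z_1,\dots,z_P$ and $y$. The problem is to minimize $\sum_i\pi_iz_i-\sum_ja_jw_j$ over the unit simplex subject to

$$w_j+u_j+\frac1{a_j}\sum_{i=1}^P(\pi_{i+j}-\pi_{i+j-1})z_i=m^{-2},\qquad j=1,\dots,m. \tag{24}$$

The sum in (24) vanishes when the $z_i$ are equal. Taking $w=\mathbf 0$, $y=0$, $u_j=m^{-2}$, and $z_i=(1-1/m)/P$ shows that $\min f\le-(1-1/m)g$. Start at the feasible point with $z_i=e^{-m^4}$ and $w_j/u_j=e^{-m}$.

We prove by induction on $n$ that all steps are full and that

$$z_i^n\le e^{-m^3},\qquad i=1,\dots,P. \tag{25}$$

Inequality (25) implies $f(x^n)\ge-o(1)$ and hence (iii). Assume that it holds through iteration $n$ and that all earlier steps were full. Call a quantity *negligible* if its size is at most $e^{-m^3+O(m)}$. Then $w_j+u_j-m^{-2}$ is negligible, and $y\ge1/2$.

Give (24) the multiplier $a_j\lambda_j$ and the simplex constraint the multiplier $\nu$. The reduced costs of $w_j$, $u_j$, and $y$ are $\nu+a_j(\lambda_j-1)$, $\nu+a_j\lambda_j$, and $\nu$. The reduced cost of $z_i$ is

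$$\nu+\pi_i+\sum_{j=1}^m\lambda_j(\pi_{i+j}-\pi_{i+j-1}). \tag{26}$$

Carry out the $k$ steps (23), postponing the boundary test. Suppose that before a given step, $\omega-1$ is $O(a_j)$ on $w_j$ and $u_j$, negligible on $y$, and polynomially bounded in $m$ on the $z_i$. This is true before the first step.

Substituting (23) into the constraints gives a linear system for $(\lambda,\nu)$. The terms contributed by the $z_i$ to its matrix and right side are negligible. Without them, the system says that $y$ and each sum $w_j+u_j$ keep their values at $x^n$. In this form it is triangular, and its inverse has norm $e^{O(m)}$. The full system is therefore nonsingular, and the two solutions differ negligibly.

Solving the triangular system shows that $\nu$ is negligible and that

$$\lambda_j=\frac{w_j^n}{w_j^n+u_j^n}+O(a_j). \tag{27}$$

By (23), our suppositions on $\omega$ persist, and $\omega'=1-\sigma+O(a_j^2)$ on $w_j$ and $u_j$. Thus a complete iteration increases $\ln(w_j/u_j)$ by $a_j+O(a_j^2)$. The same reasoning applies to the earlier iterations, so

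$$\ln(w_j^n/u_j^n)=-m+na_j\big(1+O(a_j)\big).$$

Put $\bar\lambda_j=1/(1+e^{m-na_j})$. If $na_j\le2m$, then (27) gives $\lambda_j-\bar\lambda_j=O(ma_j)$. Otherwise it gives $\lambda_j-\bar\lambda_j=O(a_j+e^{-m/2})$. Hence $\sum_j|\lambda_j-\bar\lambda_j|=O(1/m)$. In each of the $k$ steps, (26) consequently equals $\bar\pi_i^n+o(1)$, where

$$\bar\pi_i^n=\pi_i+\sum_j\bar\lambda_j(\pi_{i+j}-\pi_{i+j-1}).$$

Because $1\ge\bar\lambda_1\ge\dots\ge\bar\lambda_m\ge0$, the number $\bar\pi_i^n$ lies in $I$.

The successive Newton steps thus multiply $z_i$ by $1-\bar\pi_i^n+o(1)$, by $1+(\bar\pi_i^n)^2+o(1)$, and so on. They multiply every other variable by $1+o(1)$. All of these factors exceed $\epsilon$ for large $m$. This proves (i) and (ii) at iteration $n$, with $z_i^{n+1}/z_i^n=\psi_k(\bar\pi_i^n)+o(1)$.

It remains to verify (25) at time $N=n+1$. Put $n_j=m/a_j=m^3\beta^j$. If $N<n_1$, then $\ln z_i^N\le-m^4+O(m^3)$, and we are done. Otherwise $n_J\le N<n_{J+1}$ for some $1\le J<m$.

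Consider an iteration between $(1+m^{-1/2})n_j$ and $(1-m^{-1/2})n_{j+1}$. There $\bar\lambda_l$ is within $e^{-\sqrt m}$ of 1 for $l\le j$ and of 0 for $l>j$. Hence $\bar\pi_i=\pi_{i+j}+o(1)$. Only $O(N/\sqrt m+m)=o(N)$ iterations between $n_1$ and $N$ fall outside these ranges. Writing $b_j=\ln\psi_k(\pi_{i+j})+\chi$, we obtain

$$\ln z_i^N=-m^4+O(m^3)-\chi N+\sum_{j=1}^{J-1}(n_{j+1}-n_j)b_j+(N-n_J)b_J+o(N).$$

Every sum of consecutive $b_j$ is at most $C$ in absolute value. The differences $n_{j+1}-n_j$ increase, and for $j\le J$ they are at most $(\beta-1)N$. Summation by parts therefore bounds the terms involving the $b_j$ by $2C(\beta-1)N$. Our choice of $\beta$ now gives $\ln z_i^N\le-m^3$ for large $m$, completing the induction. ∎

**Theorem 8.** *Fix $\mu$ and $\epsilon$, and consider either of the following cases.*

(a) *$k=1$, $0<\tau\le\ln(1/\epsilon)$, and $0<g<\cosh\tau-1$.*

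(b) *$k\ge1$ and $g>0$ are arbitrary.*

*There is a $\beta>1$ such that, for every large $m$, some linear program in the unit simplex with $2m+O(1)$ variables has the following property. From a starting point with components at least $e^{-m^4}$, the $k$-step algorithm takes only full steps and satisfies $\Delta(x^n)\ge\mu g$ for all $n\le\beta^m$. In case (a), these steps also satisfy (21).*

*Proof.* It suffices to find numbers $\pi_i$ as in Lemma 7 with mean less than $-g$, and then to multiply the objective function by $\mu$.

In case (a), take $\pi_1=1-e^{\tau_1}$ and $\pi_2=1-e^{-\tau_2}$, where $0<\tau_1<\tau_2<\tau$. Then $\psi_1(\pi_1)\psi_1(\pi_2)=e^{\tau_1-\tau_2}<1$, and $\psi_1(I)$ is a compact subset of $(e^{-\tau},e^\tau)$. The mean tends to $1-\cosh\tau$ as $\tau_1\to\tau$.

In case (b), take $\pi_1=-S$ and let every other $\pi_i$ equal $\pi=(1-\epsilon)/2$. Here $\psi_k(\pi)=(1-\pi^{2^k})/(1+\pi)<1$, while $\psi_k(-S)$ is a polynomial in $S$. The product is therefore less than 1 for some $P=O(\ln S)$, and the mean tends to $-\infty$ as $S\to\infty$. ∎

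By Theorem 6, the exact algorithm has error at most $\mu$ after one iteration on these problems, and at most $\mu m^4/n$ after $n$ iterations.

## 5. Discussion

It is tempting to blame the delay on a poor approximation to the minimum of the surrogate. For large $\mu$, however, the approximation is excellent. On the Klee–Minty cube put $y_i=\sigma_i(x^n)/(\mu c_i)$, so that $|y_i|\le1/\mu$. Moving to a feasible point with components $x_i^n\omega_i$ changes the surrogate by

$$\mu\sum_ic_ix_i^n\big[(1+y_i)(\omega_i-1)-\ln\omega_i\big].$$

Each bracket is at least $\ln(1+y_i)-y_i$, which is of order $-y_i^2$. The Newton value $\omega_i=1-y_i$ exceeds this bound by only $-y_i^2-\ln(1-y_i^2)=O(y_i^4)$. Thus every step in Theorem 5 secures a fraction $1-O(\mu^{-2})$ of the possible decrease. No fixed fraction short of 1 is enough to preserve polynomial complexity.

Theorems 6 and 8 also bear on the choice of $\mu$. Suppose we know only that the reduced costs encountered are bounded in absolute value by a number $S$ much smaller than $\mu$. The threshold accuracy is then asymptotic to $S^2/(2\mu)$. A polynomial guarantee of accuracy $g$ for the approximate algorithm accordingly requires $\mu$ to be at least of order $S^2/g$, although the local theory of [10] favors small $\mu$.

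The results have some limits. The extra rule in [10], which exempts tiny increments from the boundary test, has no effect on the Klee–Minty cube when $\mu(1-\epsilon)\ge1$. Theorems 4 and 5 cover it in that range, but we have not analyzed it for smaller $\mu$. The programs of Theorem 8 have exponentially large constraint coefficients, and case (b) relies on reduced costs that are large compared with $\mu$. Whether exponential delay can occur from the center of the simplex is not settled here. Neither is the complexity of the two-step algorithm on the Klee–Minty cube.
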